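\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\WW}{\mathcal{W}}

\begin{document}

\title{Structure Entropy and the Cost of Encoding Fermions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Pan defined the structure entropy $\HH(G)$ of a graph $G$ as a minimum over coding trees, and asked for a geometric or physical interpretation of it. Here we give a physical one. Put a fermionic mode on each vertex of a connected simple graph with $n\ge3$ vertices and $m$ edges, and encode the modes in qubits. The {\it cost} of the encoding is the number of qubits on which the operator $\ii\gamma_u\gamma_v$ of an edge $uv$ acts, averaged over the edges. An encoding is {\it exact} if the anticommutation relations hold on the whole qubit space. We show that the least cost $\WW(G)$ of an exact encoding satisfies
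$$\HH(G)/4000\le\WW(G)\le2\HH(G)+9.$$
The upper bound comes from a ternary-tree encoding on $n$ qubits. The lower bound allows any number of qubits and operators that are not Pauli strings. So on every such graph, ternary trees are optimal among exact encodings up to an absolute constant. We also show that a stabilizer encoding with at most $m^{1-\delta}$ constraints costs $\Omega(\delta\HH(G))$. Finally, we show that $\WW(G)=o(\log n)$ if and only if $G$ is an $(n,1-o(1))$-resistor graph. The main tool is a Kraft inequality for anticommuting operators that have free use of shared and private qubits.
\end{abstract}

\section{Introduction}

The entropy of a probability distribution,
\begin{equation}
H(p)=-\sum_i p_i\log_2p_i,
\end{equation}
owes its meaning to Shannon's coding theorem \cite{S48}: the least average length of a binary prefix code for $p$ lies between $H(p)$ and $H(p)+1$. Brooks \cite{B03} asked for a comparable measure of the information held in a structure. Li and Pan \cite{LP16} proposed the structure entropy $\HH(G)$. It counts the bits needed to follow one step of a random walk on $G$ when the vertices are named by the best hierarchy of modules.

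In \cite{LP18}, Li and Pan used the one- and two-dimensional versions of this quantity to define the security index and the resistor graphs. They also noted that structure entropy lacks the concrete meaning that code length gives to Shannon entropy, and they posed the problem of finding a geometric or physical interpretation. One difficulty is that a tree is built into the definition. A convincing interpretation should come from a task whose statement mentions no tree.

We show that representing fermions by qubits is such a task. Fermionic operators on different sites anticommute, whereas operators on different qubits commute. An interaction between two sites therefore becomes, in general, an operator on many qubits. Their number is called the {\it weight}, and it is a standard measure of the cost of simulating electrons on a quantum computer; see the survey \cite{C26}.

For $n$ modes, the transformation of Jordan and Wigner \cite{JW28} has weight up to $n$. Bravyi and Kitaev \cite{BK02} reduced this to $O(\log n)$. Ternary-tree encodings \cite{V19,JKMN20} give each Majorana operator weight about $\log_3(2n)$, and Jiang et al.\ \cite{JKMN20} proved this optimal for single Majorana operators. When the modes interact only along the edges of a graph, one can often do better. Stabilizer encodings \cite{BK02,VC05,SBMW19} reach constant weight on graphs of bounded degree, but in general they use linearly many extra qubits and constraints.

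With few or no constraints, good encodings for a given graph have mainly been sought by computer search \cite{CISS25,Y25,CF26}. Yu et al.\ \cite{Y25} asked how far the optimality of ternary trees extends, and found Hamiltonians for which other encodings beat every ternary tree. Less is known about lower bounds. Guaita \cite{G24} showed that cycles in the graph obstruct exact encodings that are geometrically local, which is a stronger demand than small weight. The only general lower bound on weight that we know of is that of \cite{JKMN20}. Applied to the edges at one vertex, it gives the logarithm of the degree, which is a constant on graphs of bounded degree.

We determine the optimal average weight of the edge operators, up to an absolute constant, on every connected simple graph with at least three vertices. For exact encodings, Clifford or not and on any number of qubits, it is $\Theta(\HH(G))$ (Theorem \ref{thm:main}). For fixed $\delta>0$, the same holds for stabilizer encodings with at most $m^{1-\delta}$ constraints (Theorem \ref{thm:stab}). In particular, both kinds of encoding need average weight $\Omega(\log n)$ on bounded-degree expanders and on hypercubes. The graphs with exact encodings of cost $o(\log n)$ turn out to be the resistor graphs of security index $1-o(1)$ (Theorem \ref{thm:resistor}).

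The main work is to extract a coding tree from an arbitrary encoding. Each qubit defines a cut of the graph, formed by the edges that act on it. A Kraft inequality shows that, at every scale $k$, most vertices in the well-connected parts of the graph lie on the small side of $\Omega(\log k)$ cuts with between $k$ and $k^{10}$ edges. These overlapping sets can be rounded to a partition that is cheaper than their total boundary by a factor of order $\log k$. Each qubit serves only a bounded number of the scales $k=2^{2^i}$, so combining the partitions loses only a constant factor.

Section \ref{sec:entropy} recalls structure entropy, and Section \ref{sec:cost} defines the encoding cost and states the main theorems. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:kraft} develops the Kraft inequality, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:app} treats resistor graphs, classic structures and gate counts. Section \ref{sec:con} lists what remains open.

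\section{Structure Entropy of Graphs}\label{sec:entropy}

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and $m$ edges. The degree of $v$ is $d_v$, the volume of $S\subseteq V$ is $\vol(S)=\sum_{v\in S}d_v$, and $\log$ means $\log_2$.

\subsection{Coding tree and structure entropy}

\begin{definition}[Structure entropy, Li and Pan \cite{LP16}]
A coding tree of $G$ is a rooted tree $T$ whose leaves are the vertices of $G$. We identify a node $\alpha$ with the set of leaves below it. Let $\alpha^-$ be its parent and $g_\alpha$ the number of edges leaving it. Put
\begin{equation}\label{eq:def}
\HH^T(G)=\sum_{\alpha\ne\mathrm{root}}\frac{g_\alpha}{2m}\log\frac{\vol(\alpha^-)}{\vol(\alpha)}.
\end{equation}
Then $\HH(G)$ is the minimum of $\HH^T(G)$ over all coding trees. The minima over trees of height at most one and two are $\HH^1(G)$ and $\HH^2(G)$.
\end{definition}

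Let $u\vee v$ be the least common ancestor of $u$ and $v$ in $T$. Telescoping (\ref{eq:def}) along the paths from $u$ and $v$ to $u\vee v$ gives the formula of Pan, Zheng and Fan \cite{PZF21}:
\begin{equation}\label{eq:lca}
\HH^T(G)=\frac1m\sum_{uv\in E}\log\frac{\vol(u\vee v)}{\sqrt{d_ud_v}}.
\end{equation}
Since $\vol(u\vee v)\ge d_u+d_v\ge2\sqrt{d_ud_v}$, we have $\HH(G)\ge1$.

\subsection{Partitions into small modules}

For $K\ge1$, let $\varepsilon(K)$ be the least fraction of the edges cut by a partition of $V$ in which every module is a single vertex or has volume at most $K$. This function is non-increasing, and it vanishes for $K\ge2m$. For $i\ge0$, write
$$k_i=2^{2^i},\qquad\varepsilon_i=\varepsilon(k_i^{13}).$$

\begin{lemma}[Coding trees from partitions]\label{lem:profile}
$\HH(G)\le13+26\sum_{i\ge0}2^i\varepsilon_i$.
\end{lemma}

\begin{proof}
Let $\mathcal P_i$ attain $\varepsilon_i$, so that $\mathcal P_i=\{V\}$ for large $i$. Let $\mathcal P_i'$ be the common refinement of all $\mathcal P_l$ with $l\ge i$. These nested partitions, with the single vertices below them, form a coding tree.

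For an edge $uv$, let $i$ be the largest index such that $\mathcal P_i$ cuts it, and let $i=-1$ if there is none. Then $u$ and $v$ share a module of $\mathcal P'_{i+1}$, so $\log\vol(u\vee v)\le13\cdot2^{i+1}$. Now apply (\ref{eq:lca}).
\end{proof}

\section{Encoding Cost of Graphs}\label{sec:cost}

An operator $A$ on $(\mathbb C^2)^{\otimes N}$ {\it acts on} qubit $j$ if it fails to commute with some operator on that qubit. It is the identity on all other qubits. Its {\it weight} $|A|$ is the number of qubits on which it acts. A {\it Pauli string} is a tensor product of the matrices $I,X,Y,Z$.

A fermionic mode with annihilation operator $c_v$ is described by the two Majorana operators $\gamma_v=c_v+c_v^\dagger$ and $\bar\gamma_v=-\ii(c_v-c_v^\dagger)$. An {\it even operator} on a set of modes is a linear combination of products of an even number of their Majorana operators. Physical interactions are even.

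\begin{definition}[Exact encoding]
An exact encoding of $G$ is a family $(\gamma_v,\bar\gamma_v)_{v\in V}$ of $2n$ pairwise anticommuting Hermitian unitaries on $(\mathbb C^2)^{\otimes N}$, for some $N$. The operator of the edge $uv$ is $A_{uv}=\ii\gamma_u\gamma_v$. The cost of the encoding is
\begin{equation}\label{eq:cost}
W=\frac1m\sum_{e\in E}|A_e|.
\end{equation}
The encoding cost $\WW(G)$ is the minimum of $W$ over all $N$ and all exact encodings.
\end{definition}

For $N=n$, the exact encodings are all the unitary identifications of the fermionic state space with $n$ qubits. Stabilizer encodings instead require some of the fermionic relations only on a code space.

\begin{definition}[Stabilizer encoding]
A stabilizer encoding of $G$ is a family $(A_e)_{e\in E}$ of Pauli strings such that $A_e$ and $A_f$ anticommute if and only if $e$ and $f$ share exactly one endpoint. It has $a$ constraints if the products of the $A_e$ around the cycles of $G$ generate, modulo phases, a group of order $2^a$. Its cost is given by (\ref{eq:cost}).
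\end{definition}

In the usual constructions the cycle products act as scalars on the code space, which then has dimension at most $2^{N-a}$. So an encoding by Pauli strings of the full state space into $n+t$ qubits has at most $t$ constraints.

\begin{theorem}[Encoding law of graphs]\label{thm:main}
For every connected simple graph $G$ with $n\ge3$ vertices,
$$\frac{\HH(G)}{4000}\le\WW(G)\le2\HH(G)+9.$$
\end{theorem}

\begin{theorem}[Encoding law with constraints]\label{thm:stab}
Let $G$ be a connected simple graph with $n\ge3$ vertices and $m$ edges, and let $0<\delta\le1$. Every stabilizer encoding of $G$ with at most $m^{1-\delta}$ constraints has cost at least $\delta\HH(G)/32000$.
\end{theorem}

Some limit on the number of constraints is necessary. On a bounded-degree expander, $\HH(G)=\Omega(\log n)$ (Theorem \ref{thm:classic}), but the superfast encoding of \cite{BK02} has constant cost with $m-n+1$ constraints.

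\section{Encodings Given by Coding Trees}\label{sec:upper}

We first turn a coding tree into a binary tree whose nodes are the vertices of $G$. The construction is a randomly shifted form of Mehlhorn's bisection rule for search trees \cite{M77}.

\begin{lemma}\label{lem:bst}
For every coding tree $T$ there is a rooted binary tree $R$ with node set $V$ such that
$$\frac1m\sum_{uv\in E}\dist_R(u,v)\le2\HH^T(G)+4.$$
\end{lemma}

\begin{proof}
Number the vertices $1,\dots,n$ so that every node of $T$ is an interval. Fix $t$ with $2^t\ge2m$, and choose $s$ uniformly from $\{0,\dots,2^t-1\}$. Cut $\{s+1,\dots,s+2m\}$ into consecutive intervals $I_1,\dots,I_n$ with $|I_v|=d_v$. Let $h(v)$ be the largest $l$ such that $I_v$ contains a multiple of $2^l$. Then $h(v)\ge\log d_v-1$.

In a run of consecutive positive integers, the highest power of $2$ dividing any term divides only one term. So $h$ has a unique maximizer on every interval of vertices. Take the maximizer on $V$ as the root of $R$, and recurse on the vertices to its left and to its right. Then $h$ strictly decreases from parent to child.

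Let $u<v$ be adjacent in $G$, and put $D=\vol(u\vee v)$. Their least common ancestor $z$ in $R$ lies in $[u,v]$, and
$$\dist_R(u,v)\le2h(z)-h(u)-h(v).$$
The run $I_u\cup\dots\cup I_v$ has at most $D$ terms. It contains a multiple of $2^l$ with probability at most $D2^{-l}$ if $l\le t$, and never if $l>t$. Hence
$$\mathbb E\,h(z)\le\sum_{l\ge1}\min\{1,D2^{-l}\}=\lfloor\log D\rfloor+2^{\log D-\lfloor\log D\rfloor}\le\log D+1.$$
So $\mathbb E\,\dist_R(u,v)\le2\log(D/\sqrt{d_ud_v})+4$. By (\ref{eq:lca}), some $s$ gives the required tree.
\end{proof}

\begin{theorem}[Tree encoding theorem]\label{thm:upper}
$G$ has an exact encoding by Pauli strings on $n$ qubits with the following property. For each edge $uv$, all even operators on the modes $u,v$ act within one set of qubits, and the average size of these sets is at most $2\HH(G)+9$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:bst} to an optimal coding tree, and put a qubit on each node of $R$. Let $P_v$ be the product, over the proper ancestors $x$ of $v$, of $X_x$ if $v$ is in the left subtree of $x$ and of $Y_x$ otherwise. With $v'$ and $v''$ the left and right children of $v$, define
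$$\gamma_v=P_vX_vZ_{v'},\qquad\bar\gamma_v=P_vY_vZ_{v''},$$
omitting the last factor if the child is missing. This is a ternary-tree encoding \cite{V19,JKMN20}. Read from the root, two of these strings agree until they reach a qubit where they carry different letters from $X,Y,Z$. After that they use disjoint qubits. So they anticommute.

Let $z$ be the least common ancestor of $u$ and $v$ in $R$. The four Majorana operators of $u,v$ share the factor $P_z$, which cancels in even products. Their other factors lie on the path from $u$ to $v$ and on the children of $u$ and $v$. These are at most $\dist_R(u,v)+5$ qubits.
\end{proof}

This proves the upper bound in Theorem \ref{thm:main}.

[{\it Remark}: In an exact encoding by Pauli strings, the hopping operator $c_u^\dagger c_v$ is a combination of four distinct Pauli strings, one of which is proportional to $A_{uv}$. So for such encodings, both bounds of Theorem \ref{thm:main} also hold with $c_u^\dagger c_v$ in place of $A_{uv}$.]

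\section{Kraft Inequalities for Anticommuting Operators}\label{sec:kraft}

We write $\tau$ for the normalized trace, so that $\tau(I)=1$.

\subsection{The basic inequality}

Let $Q$ be a set of qubits, possibly empty. Let $\phi$ be the random product state of the other qubits in which each qubit is, independently and uniformly, one of the six eigenstates of $X,Y,Z$. For an operator $\Gamma$, let $\Gamma^\phi=\langle\phi|\Gamma|\phi\rangle$, which is an operator on $Q$. This plays the role of the random restriction in Hansel's covering lemma \cite{H64}.

\begin{lemma}\label{lem:product}
If a Hermitian unitary $\Gamma$ acts on at most $p$ qubits outside $Q$, then $\mathbb E\,\tau((\Gamma^\phi)^2)\ge3^{-p}$.
\end{lemma}

\begin{proof}
Write $\Gamma=\sum_\sigma\sigma\otimes C_\sigma$, where $\sigma$ ranges over the Pauli strings on these qubits and $C_\sigma$ is a Hermitian operator on $Q$. Then $\sum_\sigma\tau(C_\sigma^2)=\tau(\Gamma^2)=1$. The mean of $\langle\phi|\sigma|\phi\rangle\langle\phi|\sigma'|\phi\rangle$ is $3^{-|\sigma|}$ if $\sigma=\sigma'$, and zero otherwise. Hence $\mathbb E\,\tau((\Gamma^\phi)^2)=\sum_\sigma3^{-|\sigma|}\tau(C_\sigma^2)\ge3^{-p}$.
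\end{proof}

The next lemma is known. Part (1) is the uncertainty relation for anticommuting observables, and part (2) is a form of the bound in \cite{JKMN20}.

\begin{lemma}[Basic Kraft inequality]\label{lem:basic}
Let $\Gamma_1,\dots,\Gamma_g$ be pairwise anticommuting Hermitian unitaries. Then:
\begin{enumerate}
\item[(1)] $\sum_i\tr(\omega\Gamma_i)^2\le1$ for every state $\omega$, and
\item[(2)] $\sum_i3^{-|\Gamma_i|}\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_i=\tr(\omega\Gamma_i)$. The square of $\sum_ix_i\Gamma_i$ is $\|x\|_2^2I$, so $\|x\|_2^2=\tr(\omega\sum_ix_i\Gamma_i)\le\|x\|_2$. This gives (1). For (2), average (1) over the states $\phi$ and use Lemma \ref{lem:product} with $Q=\emptyset$.
\end{proof}

We will need to count only the qubits at one scale. So we need a version in which two kinds of qubits are free: a small shared set, and those used by a single operator.

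\subsection{Removing private qubits}

Let $\Gamma$ be an operator on a tensor product $\mathsf K\otimes\mathsf L$ of finite-dimensional spaces. Its {\it slices} are the operators $\langle x|\Gamma|y\rangle$ on $\mathsf L$, where $x,y$ range over an orthonormal basis of $\mathsf K$.

\begin{lemma}[Slicing lemma]\label{lem:slice}
If $\Gamma$ is a Hermitian unitary, then some Hermitian unitary on $\mathsf L$ is a linear combination of products of an odd number of slices of $\Gamma$.
\end{lemma}

\begin{proof}
Let $\mathcal A_0$ and $\mathcal A_1$ be the spans of the products of an even and an odd number of slices, with $I\in\mathcal A_0$. Both are closed under adjoints. Choose a Hermitian $F\in\mathcal A_1$ of largest rank. Let $\Pi$ be the orthogonal projection onto $\mathsf N=\ker F$. It is a polynomial in $F^2$, so $\Pi\in\mathcal A_0$.

For Hermitian $F'\in\mathcal A_1$, the operator $F+\Pi F'\Pi$ is a Hermitian element of $\mathcal A_1$, and its rank is the sum of the ranks of its two terms. So $\Pi F'\Pi=0$. Since $\mathcal A_1$ is spanned by its Hermitian elements, $\Pi\mathcal A_1\Pi=0$.

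Let $\mathsf L_0$ and $\mathsf L_1$ be the spans of $\mathcal A_0\mathsf N$ and $\mathcal A_1\mathsf N$. Then $\mathsf N\subseteq\mathsf L_0$ and $\mathsf L_1\perp\mathsf N$. The unitary $\Gamma$ maps $\mathsf K\otimes\mathsf L_0$ into $\mathsf K\otimes\mathsf L_1$, and $F$ maps $\mathsf L_1$ injectively into $\mathsf L_0\cap\mathsf N^\perp$. Therefore
$$\dim\mathsf L_0\le\dim\mathsf L_1\le\dim\mathsf L_0-\dim\mathsf N.$$
So $F$ is invertible. The Hermitian unitary $\mathrm{sign}(F)$ is an odd polynomial in $F$, and hence lies in $\mathcal A_1$.
\end{proof}

\subsection{The inequality with free qubits}

Given a family of operators, call a qubit {\it private} if exactly one of them acts on it.

\begin{theorem}[Kraft inequality with free qubits]\label{thm:kraft}
Let $\Gamma_1,\dots,\Gamma_M$ be pairwise anticommuting Hermitian unitaries. Let $Q$ be a set of at most $q$ qubits, where $q\ge1$, and let $p\ge0$ be an integer. Suppose that each $\Gamma_i$ acts on at most $p$ qubits that are neither private nor in $Q$. Then
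$$M\le45\,q\,2^{13p}.$$
\end{theorem}

The linear dependence on $q$ is what we need; Lemma \ref{lem:basic} would charge a factor $3^q$ for $Q$. The proof uses the chain rule for mutual information, in the manner of Nayak's bound for random access codes \cite{N99} and the de Finetti theorems of Brand\~ao and Harrow \cite{BH13}.

\begin{proof}
{\it Private qubits.} Let $\mathsf K_i$ consist of the private qubits of $\Gamma_i$ outside $Q$, and let $\mathsf L$ consist of the qubits in no $\mathsf K_i$. For $i\ne l$, take matrix elements on $\mathsf K_i\otimes\mathsf K_l$ in the identity $\Gamma_i\Gamma_l=-\Gamma_l\Gamma_i$. This shows that every slice of $\Gamma_i$ anticommutes with every slice of $\Gamma_l$. The same then holds for odd products of slices. Replace each $\Gamma_i$ by the operator from Lemma \ref{lem:slice}. The new operators still anticommute, and each acts on at most $p$ qubits outside $Q$.

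{\it Groups.} Put $g=4\cdot81^p$ and $r=\lfloor M/(g+1)\rfloor$. We will show that
\begin{equation}\label{eq:r}
r\le8q\cdot81^p.
\end{equation}
Then $M<(r+1)(g+1)\le45q\cdot81^{2p}\le45q\,2^{13p}$, as required.

Assume $r\ge1$. Form $r$ disjoint groups $\Gamma_{s,0},\dots,\Gamma_{s,g}$, and put
$$O_{s,i}=\ii\,\Gamma_{s,0}\Gamma_{s,i}\qquad(1\le s\le r,\ 1\le i\le g).$$
These Hermitian unitaries anticommute within a group and commute between groups. Each acts on at most $2p$ qubits outside $Q$. By Lemma \ref{lem:product} we can fix a product state $\phi$ with
\begin{equation}\label{eq:large}
\frac1{rg}\sum_{s,i}\tau\big((O_{s,i}^\phi)^2\big)\ge9^{-p}.
\end{equation}

{\it Measurements.} Prepare the qubits outside $Q$ in the state $\phi$, and prepare $Q$ in the standard maximally entangled state with a copy $Q'$. Let $O'_{s,i}$ be the transpose of $O_{s,i}^\phi$, acting on $Q'$. It is Hermitian and has norm at most $1$. In this state, the mean of $O_{s,i}\otimes O'_{s,i}$ is $\tau((O_{s,i}^\phi)^2)$.

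For $s=1,\dots,r$ in turn, choose $i_s\in\{1,\dots,g\}$ uniformly and independently, and measure $O_{s,i_s}$. Let $y_s\in\{\pm1\}$ be the outcome, and let $t_s=(i_s,y_s)$. Put $I_s=I(y_s;Q'\mid t_{<s},i_s)$. By Lemma \ref{lem:info}(1),
\begin{equation}\label{eq:chain}
\sum_sI_s\le\sum_sI(t_s;Q'\mid t_{<s})\le q.
\end{equation}

The measurements before step $s$ commute with $O_{s,i}\otimes O'_{s,i}$, so they preserve its mean. Hence the mean of $y_s\,O'_{s,i_s}$ is $\frac1g\sum_i\tau((O_{s,i}^\phi)^2)$.

Now condition on $t_{<s}$ and $i_s$. By Lemma \ref{lem:info}(2), the conditional mean of $y_s\,O'_{s,i_s}$ is at most $|\tr(\omega O_{s,i_s})|+\sqrt{2J}$. Here $\omega$ is the state before step $s$, and $J$ is the mutual information of $y_s$ and $Q'$ under this conditioning. The state $\omega$ does not depend on $i_s$, so by Lemma \ref{lem:basic}(1) the first term averages to at most $g^{-1/2}$. The mean of $J$ is $I_s$. By concavity of the square root,
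$$\frac1g\sum_i\tau\big((O_{s,i}^\phi)^2\big)\le g^{-1/2}+\sqrt{2I_s}.$$
Averaging over $s$ and using (\ref{eq:large}) and (\ref{eq:chain}), we get $9^{-p}\le\frac12\,9^{-p}+\sqrt{2q/r}$. This is (\ref{eq:r}).
\end{proof}

\section{Coding Trees Given by Encodings}\label{sec:lower}

In this section we fix an encoding of cost $W$. It is either exact, in which case we put $a=0$, or a stabilizer encoding with $a$ constraints. Let $E_j$ be the set of edges whose operators act on qubit $j$, and let $b_j=|E_j|$. Then $\sum_jb_j=Wm$.

Every edge operator anticommutes with another one, so $W\ge1$. The operators of the edges at a vertex $v$ pairwise anticommute. By Lemma \ref{lem:basic}(2) and convexity, their weights sum to at least $d_v\log_3d_v$. Hence
\begin{equation}\label{eq:deg}
\sum_vd_v\log d_v\le(2\log3)Wm\le4Wm.
\end{equation}

\subsection{Operators for pairs of vertices}

Fix a scale $k$, and call qubit $j$ {\it light} if $b_j\le k^{10}$.

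\begin{lemma}\label{lem:pairs}
There are a set $D$ of at most $ak^{10}$ edges, and Hermitian unitaries $\hat A_{uv}$ for all pairs of distinct vertices in a common component of $G-D$, with the following properties.
\begin{enumerate}
\item[(1)] $\hat A_{uv}$ and $\hat A_{xy}$ anticommute if the two pairs share exactly one vertex, and commute otherwise.
\item[(2)] For a light qubit $j$, write $u\sim_jv$ if $u=v$ or $\hat A_{uv}$ does not act on $j$. This is an equivalence relation on each component. Every edge of $G-D$ between different classes lies in $E_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For an exact encoding, take $D=\emptyset$ and $\hat A_{uv}=\ii\gamma_u\gamma_v$. Transitivity holds because $\hat A_{uv}\hat A_{vx}$ is proportional to $\hat A_{ux}$. The other claims are immediate.

For a stabilizer encoding, start with $D=\emptyset$. While some cycle product of $G-D$ acts on a light qubit $j$, add $E_j$ to $D$. Each step strictly shrinks the group generated by the cycle products modulo phases, so there are at most $a$ steps.

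Fix a spanning forest of $G-D$. Let $\hat A_{uv}$ be the Pauli string proportional to the product of the edge operators on the forest path from $u$ to $v$. For two paths $P,P'$, the products anticommute exactly when $\sum_{e\in P,f\in P'}|e\cap f|$ is odd. This sum has the parity of the number of common endpoints of the paths, which gives (1). Transitivity holds as before. Finally, for an edge $uv$ of $G-D$, the operators $A_{uv}$ and $\hat A_{uv}$ are equal or differ, up to phase, by a cycle product of $G-D$. So they act on the same light qubits.
\end{proof}

\subsection{A partition at each scale}

Call qubit $j$ {\it active} if $k<b_j\le k^{10}$.

\begin{lemma}[Partition lemma]\label{lem:scale}
If $k\ge\max\{W,2^{17}\}$ and $a\le m/k^{11}$, then
$$\varepsilon(k^{13})\,m\le\frac{26}{\log k}\sum_{j\ \mathrm{active}}b_j+\sum_{v:\,d_v>k}d_v+\frac{28m\log k}{k}.$$
\end{lemma}

\begin{proof}
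Take $D$ from Lemma \ref{lem:pairs}, so that $|D|\le m/k$. Let $e(S,S')$ count the edges of $G-D$ between $S$ and $S'$, and put $K=k^{12}$.

\smallskip
{\it Step 1: blocks.} We use recursive splitting along sparse cuts, as in \cite{KVV04}, with sizes truncated at $K$. Start with the components of $G-D$ as blocks. While a block $B$ has a subset $S$ that violates
\begin{equation}\label{eq:block}
e(S,B\setminus S)\ge\frac{\min\{|S|,K\}}k\qquad\text{whenever }|S|\le|B|/2,
\end{equation}
replace $B$ by $S$ and $B\setminus S$. Pay for the cut by charging $\min\{1,K/|S|\}/k$ to each vertex of $S$.

The successive sets $S$ that contain a given vertex at least halve in size. Those with $|S|>K$ charge it at most $2/k$ in total, and there are at most $\log K+1$ others. So the number of edges of $G-D$ between the final blocks is at most
\begin{equation}\label{eq:between}
n(12\log k+3)/k\le26m(\log k)/k.
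\end{equation}
Call a block {\it large} if it has at least $K$ vertices. There are at most $2m/k^{12}$ large blocks.

\smallskip
{\it Step 2: a small set for each light qubit.} Let $j$ be light and $B$ large. Suppose that every class of $\sim_j$ on $B$ has at most $|B|/2$ vertices. Then some union $S$ of classes has $|B|/4\le|S|\le|B|/2$. By (\ref{eq:block}), $b_j\ge K/(4k)>k^{10}$, a contradiction.

So one class contains more than half of $B$. Let $S_{j,B}$ be the rest of $B$. Then
$$\min\{|S_{j,B}|,K\}\le k\,e(S_{j,B},B\setminus S_{j,B})\le kb_j<K,$$
so the minimum equals $|S_{j,B}|$. Let $S_j$ be the union of the sets $S_{j,B}$ over the large blocks. Different blocks use different edges of $E_j$, and therefore
\begin{equation}\label{eq:small}
|S_j|\le kb_j.
\end{equation}

\smallskip
{\it Step 3: most vertices are covered many times.} For $v$ in a large block, let $J_v$ be the set of active qubits $j$ with $v\in S_j$. Put $p=\lfloor(\log k)/26\rfloor$, and call $v$ {\it poor} if $|J_v|\le p$. We claim that at most $m/k^2$ vertices are poor.

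Suppose not. Join two poor vertices if they lie in a common set $S_j$ with $b_j\le k$. By (\ref{eq:small}), the degrees in this auxiliary graph sum to at most
$$\sum_{j:\,b_j\le k}|S_j|^2\le k^3\sum_jb_j\le k^4m.$$
Its average degree is thus below $k^6$. By Lemma \ref{lem:turan}, it has an independent set $U$ with at least $m/(2k^8)$ vertices.

In each large block $B$, choose a base vertex $o_B$ that lies in the fewest sets $S_j$ with $j$ light. It lies in at most $\sum_j|S_{j,B}|/K$ of them. By (\ref{eq:small}), at most $kWm/K\le m/k^{10}$ light qubits $j$ have a base vertex in $S_j$. Remove the base vertices from $U$. At least $m/(3k^8)$ vertices remain.

Adjoin one new qubit for each large block. On the new qubits choose pairwise anticommuting Pauli strings $\kappa_B$, one for each large block; the strings $Z\otimes\dots\otimes Z\otimes X\otimes I\otimes\dots\otimes I$ will do. For $v\in U\cap B$, define
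$$\Gamma_v=\hat A_{o_Bv}\otimes\kappa_B.$$
These Hermitian unitaries pairwise anticommute. Within a block the sign comes from the first factor, and between blocks it comes from the second.

Let $Q$ consist of the qubits that are not light, the light qubits $j$ with a base vertex in $S_j$, and the new qubits. Then
$$|Q|\le\frac m{k^9}+\frac m{k^{10}}+\frac{2m}{k^{12}}\le q:=\frac{2m}{k^9}.$$
We have $q\ge1$, because a large block exists.

Suppose that $\Gamma_v$ acts on a qubit $j\notin Q$. Then $j$ is light, $o_B$ lies in the majority class of $\sim_j$ on $B$, and $v\not\sim_jo_B$. So $v\in S_j$. If $b_j\le k$, then $S_j$ contains no other vertex of $U$, and $j$ is private to $\Gamma_v$. Otherwise $j\in J_v$, and there are at most $p$ such qubits. Theorem \ref{thm:kraft} now gives
$$\frac m{3k^8}\le45\cdot\frac{2m}{k^9}\cdot2^{13p}\le\frac{90m\sqrt k}{k^9}.$$
So $\sqrt k\le270$, contrary to $k\ge2^{17}$. This proves the claim.

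\smallskip
{\it Step 4: rounding.} We use min-wise hashing \cite{Br97}. Order the active qubits uniformly at random, and form modules as follows.
\begin{enumerate}
\item[(i)] Each poor vertex, and each vertex of degree greater than $k$, is a module by itself.
\item[(ii)] In a block that is not large, the remaining vertices form one module.
\item[(iii)] In a large block, the remaining vertices $v$ are grouped by the first element of $J_v$.
\end{enumerate}
By (\ref{eq:small}), a module of type (ii) or (iii) has at most $K$ vertices. Each of them has degree at most $k$, so the volume is at most $k^{13}$.

By (\ref{eq:between}) and Step 3, the edges in $D$, the edges between blocks and the edges at modules of type (i) number at most
$$\frac mk+\frac{26m\log k}k+\frac mk+\sum_{v:\,d_v>k}d_v.$$
Any other cut edge $uv$ is an edge of $G-D$ inside a large block, and neither endpoint is poor. Such an edge is cut with probability
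$$\frac{|J_u\triangle J_v|}{|J_u\cup J_v|}\le\frac{26\,|J_u\triangle J_v|}{\log k}.$$
If $j\in J_u\triangle J_v$, then $u\not\sim_jv$, so $uv\in E_j$. Hence the expected number of these cut edges is at most $\frac{26}{\log k}\sum_{j\ \mathrm{active}}b_j$. The lemma follows.
\end{proof}

\subsection{Summing over the scales}

\begin{proof}[Proof of Theorem \ref{thm:stab} and of the lower bound in Theorem \ref{thm:main}]
Let $i_0$ be the least index with $k_{i_0}\ge\max\{W,2^{17}\}$. Then $i_0\ge5$, and
\begin{equation}\label{eq:low}
\sum_{i<i_0}2^i\varepsilon_i\le2^{i_0}\le2\max\{\log W,17\}\le34W.
\end{equation}

Call $i\ge i_0$ {\it admissible} if $a\le m/k_i^{11}$. For each admissible $i$, apply Lemma \ref{lem:scale} with $k=k_i$ and multiply by $2^i=\log k_i$. We sum the three terms over $i$.
\begin{enumerate}
\item[(i)] Qubit $j$ is active when $2^i<\log b_j\le10\cdot2^i$. This holds for at most four values of $i$, so the first terms sum to at most $104Wm$.
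\item[(ii)] The numbers $2^i$ with $k_i<d_v$ sum to at most $2\log d_v$. By (\ref{eq:deg}), the second terms sum to at most $8Wm$.
\item[(iii)] The third terms sum to at most $28m\sum_{i\ge5}4^i2^{-2^i}\le m$.
\end{enumerate}
Together with (\ref{eq:low}), this gives
\begin{equation}\label{eq:sum}
\sum_{i<i_0\ \mathrm{or}\ i\ \mathrm{admissible}}2^i\varepsilon_i\le147W.
\end{equation}

If $a=0$, then every $i\ge i_0$ is admissible. Lemma \ref{lem:profile} gives $\HH(G)\le13+26\cdot147W\le4000W$. This completes the proof of Theorem \ref{thm:main}, and it covers the case $a=0$ of Theorem \ref{thm:stab}.

Suppose that $1\le a\le m^{1-\delta}$. Then the indices in (\ref{eq:sum}) are $0,\dots,l$ for some $l$. Since $l+1$ is not admissible, $k_{l+1}^{11}>m^\delta$, that is, $22\cdot2^l>\delta\log m$. Also, $\varepsilon_i>0$ requires $13\cdot2^i<\log2m\le2\log m$. As $\varepsilon_i$ is non-increasing,
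$$\sum_{i>l}2^i\varepsilon_i\le\frac{4\log m}{13}\,\varepsilon_l\le\frac7\delta\,2^l\varepsilon_l\le\frac7\delta\cdot147W.$$
By Lemma \ref{lem:profile}, $\HH(G)\le13+26\cdot8\cdot147W/\delta\le32000W/\delta$.
\end{proof}

\section{Encoding Cost of Resistor Graphs and Classic Structures}\label{sec:app}

\subsection{Resistor graphs}

Following \cite{LP18}, the {\it security index} of $G$ is $\theta(G)=1-\HH^2(G)/\HH^1(G)$, and $G$ is an {\it $(n,\theta)$-resistor graph} if $\theta(G)\ge\theta$. A uniformly random oriented edge has entropy $\log2m$, and each of its endpoints has entropy $\HH^1(G)$. Hence
\begin{equation}\label{eq:h1}
\tfrac12\log n\le\tfrac12\log2m\le\HH^1(G)\le\log n.
\end{equation}

\begin{theorem}[Physical characterization of resistor graphs]\label{thm:resistor}
For every connected simple graph $G$ with $n\ge3$ vertices,
$$2^{-15}(1-\theta(G))^2\le\frac{\WW(G)}{\HH^1(G)}\le11(1-\theta(G)).$$
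Consequently, a sequence of such graphs consists of $(n,1-o(1))$-resistor graphs if and only if $\WW(G)=o(\log n)$.
\end{theorem}

\begin{proof}
The upper bound holds because $\WW(G)\le11\HH(G)\le11\HH^2(G)$.

For the lower bound, let $T$ be an optimal coding tree. By (\ref{eq:lca}), (\ref{eq:deg}) and Theorem \ref{thm:main},
$$\frac1m\sum_{uv\in E}\log\vol(u\vee v)=\HH(G)+\frac1{2m}\sum_vd_v\log d_v\le4002\,\WW(G).$$
For $s>0$, partition $V$ into the maximal nodes of $T$ that are leaves or have volume at most $2^s$. A cut edge has $\vol(u\vee v)>2^s$, so at most a fraction $4002\,\WW(G)/s$ of the edges is cut.

Consider the tree of height two given by this partition. The summand in (\ref{eq:lca}) is at most $s$ for an uncut edge, and at most $\log2m\le2\HH^1(G)$ for a cut edge. So
$$\HH^2(G)\le s+8004\,\WW(G)\HH^1(G)/s.$$
The best choice of $s$ gives $\HH^2(G)^2\le2^{15}\WW(G)\HH^1(G)$. The last statement follows from (\ref{eq:h1}).
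\end{proof}

\subsection{Classic structures}

The conductance $\Phi(G)$ is the minimum, over non-empty $S$ with $\vol(S)\le m$, of the number of edges leaving $S$ divided by $\vol(S)$. The entropy estimates below are elementary, and the first is of the type proved in \cite{LP16}. The encoding law turns them into bounds on the cost.

\begin{theorem}\label{thm:classic}
Let $G$ be a connected simple graph with $n\ge3$ vertices.
\begin{enumerate}
\item[(1)] $\HH(G)\ge\Phi(G)(\HH^1(G)-1)$. Hence expanders have $\WW(G)=\Theta(\log n)$.
\item[(2)] If $G$ is a hypercube, then $\HH(G)\ge\frac14\log n$. Hence $\WW(G)=\Theta(\log n)$.
\item[(3)] If $G$ is planar and of bounded degree, then $\HH(G)$ and $\WW(G)$ are $O(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), replace $g_\alpha$ by $\vol(\alpha)$ in (\ref{eq:def}). The sum then telescopes to $\HH^1(G)$. The nodes of volume greater than $m$ form a chain and contribute at most $1$ to it. All other nodes have $g_\alpha\ge\Phi(G)\vol(\alpha)$.

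For (2), a set $S$ in the hypercube spans at most $\frac12|S|\log|S|$ edges \cite{Ha64}. So in any coding tree, the maximal nodes with at most $\sqrt n$ vertices together span at most $m/2$ edges. For each other edge, the summand in (\ref{eq:lca}) is at least $\frac12\log n$.

For (3), deleting $O(n/\sqrt t)$ suitable vertices of a planar graph leaves components with at most $t$ vertices \cite{LT80}. So $\varepsilon(K)=O(K^{-1/2})$, and Lemma \ref{lem:profile} applies.

In each case the bounds on $\WW(G)$ follow from Theorem \ref{thm:main} and (\ref{eq:h1}).
\end{proof}

\subsection{Gate count of an online simulation}

The encoding law also applies when the encoding changes with time. In an {\it online simulation on $n$ qubits}, each step draws an edge uniformly and independently, and requests an even unitary $g$ on its two modes. Before the step, the simulator holds a unitary identification $U$ of the fermionic state space with $n$ qubits. It chooses the next identification $U'$, which may depend on all edges drawn so far but not on the requested unitaries. It then applies a circuit $C_g$ of one- and two-qubit gates with $C_gU=U'g$. The {\it gate count} of the step is the largest size of $C_g$ over all $g$.

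\begin{theorem}
Let $G$ be a connected simple graph with $n\ge3$ vertices. In every online simulation on $n$ qubits, every step has expected gate count $\Omega(\HH(G))$. One fixed encoding achieves expected gate count $O(\HH(G))$.
\end{theorem}

\begin{proof}
We have $UgU^{-1}=C_I^{-1}C_g$. Taking for $g$ the operator of the drawn edge, we see that its weight in the encoding $U$ is at most four times the gate count. The edge is independent of $U$, so Theorem \ref{thm:main} gives the lower bound.

For the upper bound, use the encoding of Theorem \ref{thm:upper}. The even operators on two modes are generated by three Pauli strings, which together act on $w$ qubits, say. A Clifford circuit with $O(w)$ gates moves the first string onto one qubit. A second such circuit moves the part of the second string outside that qubit onto another qubit, and a third does the same for the last string. Now $g$ acts on at most three qubits and takes $O(1)$ gates. Finally, undo the Clifford circuits. The mean of $w$ is at most $2\HH(G)+9$.
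\end{proof}

\section{Conclusions and Discussion}\label{sec:con}

We showed that the structure entropy of a connected simple graph is, up to absolute constants, the average number of qubits that an edge operator must act on in an exact encoding of fermions. This is a coding theorem for the quantity of Li and Pan, and it gives a physical interpretation of the kind they asked for. Coding trees are not assumed in the task: they can be recovered from any exact encoding, or from any stabilizer encoding with at most $m^{1-\delta}$ constraints. The security index tends to $1$ exactly when some exact encoding has cost $o(\log n)$.

Several cases lie outside our theorems. We bound the average weight and do not determine the maximum weight. We make no claim for graphs with arbitrary edge weights, or for circuits whose whole schedule is known in advance, as in \cite{AKLL26}. For encodings that are not by Pauli strings, our proof needs the relations to hold on the whole space, and it concerns $\ii\gamma_u\gamma_v$ and not the number-conserving operators alone. It would be interesting to remove either of these two restrictions. We have not optimized the constants, and the true range of $\WW(G)/\HH(G)$ remains open.

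\appendix
\section{Standard Tools}

The following facts about mutual information, measured in bits, can be found in \cite{W17}. The first combines the chain rule with Holevo's bound. The second follows from the quantum Pinsker inequality.

\begin{lemma}\label{lem:info}
Let $Q'$ be a system of at most $q$ qubits.
\begin{enumerate}
\item[(1)] For classical variables $t_1,\dots,t_r$ correlated with $Q'$,
$$\sum_sI(t_s;Q'\mid t_{<s})=I(t_1,\dots,t_r;Q')\le q.$$
\item[(2)] For a classical variable $y\in\{\pm1\}$ correlated with $Q'$, we have $\|\rho_{yQ'}-\rho_y\otimes\rho_{Q'}\|_1\le\sqrt{2I(y;Q')}$. Hence, for Hermitian $O'$ on $Q'$ with $\|O'\|\le1$, the mean of $y\,O'$ is at most $|\mathbb E\,y|+\sqrt{2I(y;Q')}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tur\'an's theorem]\label{lem:turan}
A graph with $t$ vertices and average degree $\bar d$ has an independent set with at least $t/(\bar d+1)$ vertices.
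\end{lemma}

\end{document}
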